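# HellyGate: Discoverable Bias for Range Queries in Quasi-Polynomial Time, and a Nearly Matching Lower Bound under Exponential LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database with per-user privacy budgets must keep depleted records out of its answers without misleading the analyst. UniTraX does so by rejecting every query whose range contains a depleted point, whether or not a record sits there. With many columns, this test is NP-hard even to approximate. This paper asks how fast any private system can offer a comparable service.

We present HellyGate, a system for $k$ adaptive range queries on $n$ records with any number of columns. It satisfies approximate differential privacy with per-record budgets. With high probability it rejects only queries that the UniTraX rule rejects, and each answer omits at most polylogarithmically many records, provided budgets are bounded below. If noise may grow by a factor $\sigma\ge 8$, its running time is polynomial apart from a factor $k^{O(\log(nk)/\log\sigma)}$. Conversely, if learning with errors (LWE) is exponentially hard, every such system whose error is within a polylogarithmic factor of UniTraX's needs time $k^{\Omega(\log k/(\log\log k)^2)}$ on tables with up to $k$ columns. Under the corresponding hypothesis for Module-LWE, the exponent of our trade-off is optimal up to a factor $O(\log\log k)$ for error factors from $\log^6k$ to $k^{\Theta(1/\log\log k)}$.

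## 1 Introduction

Per-user budgets let a differentially private (DP) database charge a query only to the records that it selects. ProPer [10] keeps these budgets secret and silently drops depleted records, so its answers can carry a bias of unknown size. UniTraX, due to Munz, Eigner, Maffei, Francis and Garg [21], records consumption at every point of the parameter space. It rejects a query if some selected point cannot pay. We call such a query *overdrawn*.

Munz et al. set four goals: privacy, utility, bias discovery and efficiency. They establish the first three by design and support the fourth by experiment. The experiment also shows the number of tracked regions exploding unless the analyst wastes budget to keep it small. Is this cost an artifact of one data structure, or does every system pay it? How much time can one buy with accuracy?

We answer both questions for range queries. The contributions are:

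1. **A system (Theorem 1).** HellyGate runs each query with $\sigma$ times the requested noise. With high probability it rejects only overdrawn queries and keeps the bias of every answer below a known bound, which is polylogarithmic when budgets are bounded below. Its time is quasi-polynomial for $\sigma=8$ and polynomial for $\sigma=(nk)^{\eta}$, for any fixed $\eta>0$. In contrast, a rule that does not read the data is NP-hard to implement even for $\sigma=k^{1-\eta}$ (Proposition 1).
2. **A lower bound for all systems (Theorem 2).** Suppose a private system rejects only overdrawn queries and answers counts of cost $\varepsilon$ within $\alpha/\varepsilon$. If LWE is exponentially hard, it needs quasi-polynomial time for every polylogarithmic $\alpha$. Under this hypothesis the four goals are incompatible when efficiency means polynomial time.
3. **The trade-off (Corollary 1).** If Module-LWE is exponentially hard, the optimal time for sessions with at most $k$ queries, records and columns lies between
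$$k^{\Omega\left(\frac{\log k}{\log\alpha\,\log\log k}\right)}\quad\text{and}\quad k^{O\left(\frac{\log k}{\log\alpha}\right)}.$$
This holds for $\log^6k\le\alpha\le k^{\gamma/\log\log k}$, where $\gamma>0$ is a constant.

The results are asymptotic, and we report no implementation. HellyGate gives approximate DP, whereas UniTraX gives pure DP. The lower bound covers both notions. It uses many columns and says nothing about tables with a fixed number of them.

Sect. 2 compares the system models and Sect. 3 outlines the design. Sect. 4 defines and analyzes HellyGate. Sects. 5 and 6 prove the lower bound. Sect. 7 covers related work and Sect. 8 concludes.

## 2 System Comparison

A range query selects a *box*, that is, a product of one interval per column. Fig. 1 compares three ways of serving such queries.

| | rejection depends on | bias of an answer | time |
|---|---|---|---|
| ProPer | never rejects | unknown | polynomial |
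| UniTraX | queries only | none | NP-hard |
| HellyGate | queries and data | known bound | quasi-polynomial |

Fig. 1. Per-user budgets for range queries on many columns

**ProPer.** Keeping one counter per record is cheap. One could add a noisy test of whether a query selects many depleted records. However, an analyst can keep asking queries close to the test's threshold, and the test then leaks information about records that have nothing left to spend.

**UniTraX and Other Public Rules.** Boxes have the *Helly property*: if they intersect pairwise, they have a common point. This holds for intervals, and hence column by column. Heavily charged points therefore correspond to heavy cliques in the intersection graph of the queries.

Every graph occurs in this way. For a graph on the vertices $1,\dots,k$, put
$$S_v=\{z\in\{0,1\}^k: z_v=1,\ \text{and } z_u=0\text{ for every non-neighbor }u<v\}.\tag{1}$$
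The boxes containing any one point form a clique. The indicator vector of a clique lies in exactly the boxes of that clique.

Let all budgets be 1. A *public rule with slack* $\sigma$ is a deterministic rule that sees only the queries, rejects only overdrawn ones, and never lets the consumption at any point exceed $\sigma$. UniTraX has slack 1. The next observation is close to the hardness result of Smith et al. [24].

**Proposition 1.** *For fixed $\eta>0$, no public rule with slack $k^{1-\eta}$ runs in polynomial time unless P = NP.*

*Proof.* For each $B\le k$, submit the boxes (1) in a fresh session, each at cost $1/B$. Let $B^*$ be the least $B$ that causes no rejection. The clique number lies between $B^*$ and $k^{1-\eta}B^*$. Approximating it within this factor is NP-hard [29]. ∎

**HellyGate.** A system that holds the data need not search for heavy cliques, because its own records supply the only cliques that can cause bias. Its difficulty is to use them without revealing them.

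## 3 Design Overview

**Threat Model.** Analysts are adaptive, may collude and may have any auxiliary knowledge. They observe both answers and rejections. HellyGate's guarantees use no computational assumption.

**Goals.** Each record's budget must hold over the whole session. Only overdrawn queries may be rejected, so querying one region does not block a disjoint region. Every answer must have small bias. These guarantees must survive any number of rejections among the $k$ queries.

**Design Overview.** A record is *spent* once the nominal cost of the answered queries containing it reaches $\sigma/4$ times its budget. It then draws $r$ of these queries at random as its *signature*. A signature *matches* a new box if all $r$ queries meet that box.

A spent record inside the new box always matches. If the new query is not overdrawn, the Helly property shows that any given signature matches with probability at most $(4/\sigma)^r$. It therefore suffices to distinguish no matches from many matches. There are only about $k^r$ possible signatures, and a private *monitor* makes this distinction in time roughly proportional to their number.

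## 4 Formal Description and Differential Privacy

### 4.1 Formal Model of HellyGate

**Database.** The parameter space is a product of $d$ finite ordered columns. One column holds the initial budget $c(z)$ of the point $z$, taken from a set $\mathcal C\subseteq[c_{\min},1]$ with $c_{\min}>0$. A database is a list of at most $n$ records. Each record is a point and is present during an interval of rounds fixed before the session. This models insertions and deletions.

**Analyst.** In round $t\le k$ the analyst submits a nonempty box $S_t$, a cost $\varepsilon_t>0$ and an aggregate. The aggregate can be run at any privacy parameter, and is then purely DP with that parameter under addition or removal of a record. The system answers or rejects.

Let $H(z)$ be the total cost of the previously answered queries that contain $z$. Query $t$ is *overdrawn* if $H(z)+\varepsilon_t>c(z)$ for some point $z\in S_t$.

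**Parameters.** Fix $\sigma\ge8$, $\beta\in(0,1)$ and $0<\delta\le\beta/(4n)$. Put
$$r=\left\lceil\frac{\ln(12nk/\beta)}{\ln(\sigma/4)}\right\rceil,\qquad U=[k]\times\mathcal C\times[k]^r,\qquad \ell=\lceil\log_2(4|U|)\rceil,\qquad J=\lfloor\log_2n\rfloor+1,$$
$$M=6\ell J,\qquad \eta=\frac{c_{\min}}{18(M+\ln(1/\delta))},\qquad \Lambda=\frac{\ln(2kJ/\beta)}{\eta},\qquad b=10\Lambda J.$$

**Execution Semantics.** Round $t$ has four steps.

(Sign) Each present record $x$ that is not yet spent and has $H(x)\ge\sigma c(x)/4$ becomes spent. It receives the secret signature $(t,c(x),i_1,\dots,i_r)\in U$. The indices are drawn independently from the answered queries containing $x$, with $i$ having probability $\varepsilon_i/H(x)$. Each record uses its own random seed. A signature is present while its record is.

(Check) If $\varepsilon_t$ exceeds the least budget of a point in $S_t$, reject and end the round.

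(Monitor) Let $S_t^c$ be the part of $S_t$ with budget $c$. Let $V_t$ consist of all $(t',c,i_1,\dots,i_r)\in U$ such that $t'\le t$ and, for every $j$, we have $i_j<t$ and $S_{i_j}\cap S_t^c\ne\emptyset$. Run the monitor on $V_t$. If it raises an alarm, reject and end the round.

(Answer) Run the aggregate with parameter $\varepsilon_t/\sigma$ on the present, unspent records in $S_t$.

**Monitor.** Each element of $U$ has a *tier*, initially 1. On entering a tier it has weight $1/(2|U|)$ and no *strikes*. For each $j\le J$, let $V$ be the set of tier-$j$ elements of $V_t$, and perform this test:

1. Predict "positive" if the total weight of $V$ is at least 1, and "negative" otherwise.
2. Let $m$ be the number of present signatures in $V$, with multiplicity. The outcome is positive if $m+\mathrm{Lap}(1/\eta)$ exceeds the threshold. The threshold is $\Lambda$ after a positive prediction and $9\Lambda$ after a negative one.
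3. If the prediction was wrong, give every element of $V$ a strike. Double their weights if the outcome was positive, and halve them otherwise.

The monitor raises an alarm if some outcome is positive. After all $J$ tests, elements with $6\ell$ strikes move up one tier. Tier $J+1$ is never tested.

### 4.2 Guarantees and Their Proofs

**Definition 1 (Privacy).** *A system is $\delta$-private if, for every analyst, all databases $E,E'$ that differ by adding or removing a record $x$, and every set $O$ of transcripts,*
$$\Pr_E[O]\le e^{c(x)}\Pr_{E'}[O]+\delta.$$

**Theorem 1 (HellyGate).** *HellyGate is $\delta$-private. For every database and adaptive analyst, with probability at least $1-\beta$:*

1. *every rejected query is overdrawn, and*
2. *every answered query is run, with parameter $\varepsilon_t/\sigma$, on all but at most $b$ of the present records in its box.*

*Apart from the aggregates, a session takes $k^r\cdot\mathrm{poly}(n,k,d,r,|\mathcal C|)$ arithmetic and sampling operations.*

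Here $b=\mathrm{polylog}(nk|\mathcal C|/\delta)/c_{\min}$. The time bound follows by scanning $U$ and the query log in each round. Three lemmas prove the rest.

**Lemma 1.** *HellyGate is $\delta$-private, even for fixed values of the signature seeds.*

*Proof.* Fix the seeds and the analyst's coins, and add all test outcomes to the transcript. The transcript so far then determines $H$, the monitor's state and the signature that any given record would have. We bound the log-likelihood ratio of the transcript when it is drawn under $E$.

The record $x$ enters an aggregate only when $H(x)<\sigma c(x)/4$ and $\varepsilon_t\le c(x)$. Aggregates therefore contribute at most $(\sigma c(x)/4+c(x))/\sigma\le c(x)/2$.

A test contributes only if its set $V$ contains the signature of $x$. Among these tests, at most $M$ predictions are wrong, since each wrong prediction gives that signature a strike. Let $p$ and $p'$ be the conditional probabilities of a wrong prediction in one such test under $E$ and $E'$. Both $p/p'$ and $(1-p)/(1-p')$ lie in $[e^{-\eta},e^\eta]$.

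A wrong prediction contributes at most $\eta$. A correct one contributes
$$\ln\frac{1-p}{1-p'}\le4\eta p.$$
For $p\ge1/4$ this is immediate. For $p<1/4$ the left side is at most $(e^\eta-1)p/(1-e^\eta/4)\le 4\eta p$.

Let $I$ indicate a wrong prediction. Since $\mathbb E[e^{-I}]\le e^{-p/2}$, the process $\exp\sum(p/2-I)$, summed over these tests, is a supermartingale. By Markov's inequality, $\sum p\le2(M+\ln(1/\delta))$ except with probability $\delta$. In that case the tests contribute at most $9\eta(M+\ln(1/\delta))=c_{\min}/2$. The total thus exceeds $c(x)$ with probability at most $\delta$, which implies Definition 1. ∎

With probability at least $1-\beta/2$, all Laplace variables in the monitor have magnitude at most $\Lambda$. Call such a run *quiet*.

**Lemma 2.** *In a quiet run, there is no alarm when $V_t$ contains no present signature. There is an alarm whenever the monitor is run on a set $V_t$ containing more than $b$ present signatures.*

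*Proof.* The first claim is immediate. If there is no alarm, each tested tier has $m\le10\Lambda$. It remains to show that no present signature reaches tier $J+1$.

Let $n_j$ count the records whose signature is ever present in tier $j$. Suppose tier $j$ performs $u$ doublings and $v$ halvings. Sum the tier-$j$ weights over all of $U$, keeping an element's weight constant before it enters and after it leaves. The sum starts at $1/2$ and stays positive. A doubling adds less than 1 and a halving removes at least $1/2$. Hence $v\le2u$.

Let $A$ and $Z$ be the sums of $m$ over doublings and halvings, respectively. The thresholds give $A\ge8\Lambda u$ and $Z\le2\Lambda v$, so $Z\le A/2$.

No element is tested before the round in its first coordinate. A signature is therefore present in every test of its element until its record is deleted. Weights stay below 2, so while a signature is present in tier $j$, its doublings outnumber its halvings by at most $\ell$. Thus $A-Z\le\ell n_j$, and consequently $A+Z\le3\ell n_j$.

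Each record counted by $n_{j+1}$ contributes $6\ell$ to $A+Z$. Hence $n_{j+1}\le n_j/2$ and $n_{J+1}\le n/2^J<1$. ∎

**Lemma 3.** *With probability at least $1-\beta/2$, the set $V_t$ contains no present signature in any round whose query is not overdrawn.*

*Proof.* Fix a record $x$ with budget $c$. First fix a transcript and draw the seed of $x$ independently of it. Consider a query $t$ that is not overdrawn and is submitted when $x$ is spent.

Among the queries from which $x$ samples its signature, consider those that meet $S_t^c$. They all contain $x$, so together with $S_t^c$ they intersect pairwise. If there are any, the Helly property gives a common point $z\in S_t^c$, and their total cost is at most $H(z)\le c$. Each index of the signature is therefore one of them with probability at most $4/\sigma$. The probability that the signature lies in $V_t$ for some such $t$ is at most $k(4/\sigma)^r$.

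On the database without $x$, the transcript is indeed independent of the seed. Apply Lemma 1 for each value of the seed and average. On the real database the probability is then at most $ek(4/\sigma)^r+\delta\le\beta/(2n)$. A union bound over the records finishes the proof. ∎

*Proof of Theorem 1.* Lemma 1 gives privacy. A query rejected in (Check) is overdrawn by definition. By Lemmas 2 and 3, so is a query rejected in (Monitor). Finally, the signature of a spent record $x\in S_t$ lies in $V_t$, because $x$ witnesses all the required intersections. By Lemma 2, an answered query selects at most $b$ spent records. ∎

## 5 Hiding a Clique

The lower bound needs sparse graphs with large cliques that a holder of a key can recognize and nobody else can. We build them from LWE.

**Hardness Hypothesis.** Let $\kappa\in\{1,2,6,18,\dots\}$. Let $\mathcal O=\mathbb Z$ if $\kappa=1$. Otherwise let $\mathcal O$ be the cyclotomic ring of degree $\kappa$ whose conductor is a power of 3. For a prime $q\equiv2\pmod 9$, the quotient $F=\mathcal O/q\mathcal O$ is a field with $Q=q^\kappa$ elements.

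For a uniform secret $s\in F^m$, a *sample of rank* $m$ is a pair $(a,\langle a,s\rangle+e)$. Here $a$ is uniform, and $e$ has independent discrete Gaussian coefficients of width $q^{1/3}$. Write $\chi$ for the law of $e$. We use only that $\chi(0)\ge Q^{-1/2}$, which holds for large $q$.

> *Exponential Module-LWE hypothesis.* For every $C$ there is $\gamma_0>0$ with the following property. If $m\kappa$ is large and $(m\kappa)^3\le q\le(m\kappa)^C$, no circuit of size $2^{\gamma_0m\kappa}$ distinguishes samples from uniform pairs with advantage $2^{-\gamma_0m\kappa}$.

The *exponential LWE hypothesis* is the case $\kappa=1$. These problems are studied in [23, 19]. The known attacks on LWE with such parameters take exponential time [17].

**Keys and Labels.** Fix $h\ge25$ and assume $Q\ge h^{500}$. A *key* is a symmetric polynomial $P(X,Y)$ over $F$ of degree at most $h$ in each variable. Keys form a space of dimension $K=(h+1)(h+2)/2$. For each $x\in F$, a key decomposes uniquely as
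$$P(X,Y)=\varphi(X)+\varphi(Y)-\varphi(x)+(X-x)(Y-x)R(X,Y),\tag{2}$$
where $\varphi=P(x,\cdot)$ and $R$ is symmetric of degree less than $h$ in each variable. The map $P\mapsto(\varphi,R)$ is a linear bijection.

Write $R=\sum_{j<h}R_j(X)Y^j$. For a tuple $a=(a_0,\dots,a_{h-1})$ of polynomials of degree less than $h$, define
$$L_{x,a}(P)=(\varphi,\psi)\in F^{h+1}\times F^{2h-1}=F^{3h},\qquad \psi=\sum_{j<h}a_jR_j.$$
A *label* is a triple $u=(x,a,y)$ with $y=(\varphi,\psi)\in F^{3h}$. It is *honest* for $P$ if $y=L_{x,a}(P)$. A *random honest label* has uniform $x$ and $a$.

A label $(x,a,\varphi,\psi)$ *accepts* a label $(x',a',\varphi',\psi')$ if $x\ne x'$, $\varphi(x')=\varphi'(x)$ and
$$\psi(x')=\sum_{j<h}a_j(x')\,g_j,\quad\text{where}\quad\sum_{j<h}g_jY^j=\frac{\varphi'(Y)-\varphi(Y)-\varphi'(x)+\varphi(x)}{(x'-x)(Y-x)}.$$
Two labels are *adjacent* if each accepts the other.

**Lemma 4.** *Labels with distinct $x$ that are honest for the same key are pairwise adjacent. Conversely, any $2h$ or more pairwise adjacent labels are honest for a common key.*

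*Proof.* If $\varphi=P(x,\cdot)$ and $\varphi'=P(x',\cdot)$, then (2) gives $g_j=R_j(x')$. This proves the first claim.

For the converse, take $h+1$ of the labels and interpolate $P$ so that $P(x_i,\cdot)=\varphi_i$. Adjacency makes $P$ symmetric on an $(h+1)\times(h+1)$ grid, so $P$ is a key. For any other label, $\varphi$ agrees with $P(x,\cdot)$ at the $h+1$ points $x_i$ and hence equals it. Finally, each $\psi$ agrees with $\sum_ja_jR_j$ at the points of at least $2h-1$ other labels. Both polynomials have degree at most $2h-2$, so they are equal. ∎

For $\rho=(\rho',\rho'')\in F^{h+1}\times F^{2h-1}$, let $M_\rho=(\rho''_{i+l})_{0\le i,l<h}$. Call $\rho$ *regular* if this Hankel matrix is invertible.

**Lemma 5.** *Let $x$ and $a$ be uniform.*

1. *For regular $\rho$ and fixed $x$, the map $a\mapsto\rho\cdot L_{x,a}$ is an affine surjection onto the linear functionals on keys.*
2. *$L_{x,a}$ is surjective except with probability $1/Q$.*
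3. *A fixed nonzero functional lies in the row space of $L_{x,a}$ with probability at most $3/Q$.*

*Proof.* View $R$ as a symmetric matrix with columns $R_j$. In the coordinates $(\varphi,R)$,
$$\rho\cdot L_{x,a}=\rho'\cdot\varphi+\sum_j(M_\rho a_j)\cdot R_j.$$
Call the last sum $T_\rho(a)$. It is a functional of $R$ that depends linearly on $a$. It vanishes at $R$ for every $a$ exactly when $M_\rho R=0$. If $M_\rho$ has rank $i$, such symmetric $R$ form a space of dimension $(h-i)(h-i+1)/2$. Hence $T_\rho$ has rank $h+(h-1)+\dots+(h-i+1)$. The case $i=h$ proves item 1.

At most $Q^{10}$ vectors $\rho''$ have $i\le2$. Indeed, the first three columns of $M_\rho$ then satisfy one of fewer than $Q^3$ linear relations. Each relation leaves $Q^2$ choices for the $h+2$ entries involved. The same holds for the last three columns, and these two sets of entries cover $\rho''$.

For any fixed functional $\lambda'$ of $R$, a union bound now gives
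$$\Pr_a[\,T_\rho(a)=\lambda'\text{ for some }\rho''\ne0\,]\le Q^{10}Q^{-h}+Q^{2h-1}Q^{-(3h-3)}\le1/Q.\tag{3}$$
Taking $\lambda'=0$ proves item 2.

For item 3, let $\lambda\ne0$ and put $\lambda_x(R)=\lambda((X-x)(Y-x)R)$. This is quadratic in $x$. If $\lambda_x=0$ for three values of $x$, then $\lambda$ vanishes on all polynomials $R$, $(X+Y)R$ and $XYR$. These span the keys, since keys are the polynomials of total degree at most $h$ in $X+Y$ and $XY$. So $\lambda_x\ne0$ except with probability $2/Q$. Now apply (3) with $\lambda'=\lambda_x$. ∎

**Planting.** A *$p$-label* for $P$ is a random honest label with probability $p$, and a uniform label otherwise. Put $p_+=Q^{1/4-3h}$ and fix a prime $w\in[Q^{3h-1/8},2Q^{3h-1/8}]$. Then $wp_+\le2Q^{1/8}$.

The next lemma says that seeing $w$ such labels does not help an efficient test to recognize a further honest one.

**Lemma 6.** *Let $P$ be uniform. Let $\Gamma$ be a list of at most $w$ labels that are independent given $P$, the $j$-th being a $p_j$-label with $p_j\le p_+$. For a circuit $G$ with values in $\{0,1\}$, put*
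$$\Delta(P,\Gamma)=\mathbb E_{u\text{ honest}}\,G(\Gamma,u)-\mathbb E_{u\text{ uniform}}\,G(\Gamma,u).$$
*Either $\mathbb E\Delta^2\le Q^{-1/4}$, or a circuit of size $\mathrm{poly}(|G|,w)$ distinguishes samples of rank $K-6h$ from uniform pairs with advantage $1/Q$.*

*Proof.* Fix a nontrivial additive character $\omega$ of $F$.

*Step 1: $\Gamma$ independent of $P$.* Fix $\Gamma$ and expand
$$G(\Gamma,(x,a,y))=\sum_\tau\widehat G_{x,a}(\tau)\,\omega(\tau\cdot y).$$
Pairs $(x,a)$ for which $L_{x,a}$ is not surjective contribute at most $1/Q$ to $|\Delta|$. For the other pairs, distinct $\tau\ne0$ give distinct nonzero functionals $\lambda=\tau\cdot L_{x,a}$. Put $c_{x,a}(\lambda)=\widehat G_{x,a}(\tau)$ in this case and $c_{x,a}(\lambda)=0$ in all others.

The rest of $\Delta$ equals $\sum_\lambda\mathbb E[c_{x,a}(\lambda)]\,\omega(\lambda(P))$. By Parseval's identity, Cauchy–Schwarz and Lemma 5(3), its mean square is at most
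$$\frac3Q\sum_\lambda\mathbb E|c_{x,a}(\lambda)|^2\le\frac3Q.$$
So $\mathbb E\Delta^2\le7/Q$ whenever $\Gamma$ is independent of $P$.

*Step 2: labels from samples.* Suppose we are given $(\lambda,z)$ with $\lambda$ a uniform functional and $z=\lambda(P)+e$. Choose a uniform regular $\rho$ and a uniform $x$. Choose $a$ uniformly subject to $\rho\cdot L_{x,a}=\lambda$, and $y$ uniformly subject to $\rho\cdot y=z$. Output $(x,a,y)$ and discard $\rho$.

By Lemma 5(1), the pair $(x,a)$ is uniform and independent of $(\rho,e)$. The offset $\xi=y-L_{x,a}(P)$ is uniform subject to $\rho\cdot\xi=e$, independently of $(x,a)$. If $z$ is uniform instead, the output is a uniform label.

Let $\mathcal R$ be the set of regular vectors. It is invariant under nonzero scalars, and $\sum_{c\in F}\mathbb E\,\omega(ce)=Q\chi(0)$. For $\tau\ne0$ we therefore have
$$\mathbb E\,\omega(\tau\cdot\xi)=\theta\cdot\mathbf 1[\tau\in\mathcal R],\qquad\theta=\frac{Q\chi(0)-1}{|\mathcal R|}\ge p_+.$$
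To imitate a $p$-label, use this procedure with probability $p/\theta$ and output a uniform label otherwise. The nontrivial Fourier coefficients of the offset are then $p$ on $\mathcal R$ and 0 elsewhere. For a true $p$-label they are all $p$.

By the Schwartz–Zippel lemma, at most $hQ^{3h-1}$ vectors are not regular. The true offset has density at least $1/2$ relative to the uniform law. By Parseval's identity, the $\chi^2$-divergence of the imitation from the true law, and hence the Kullback–Leibler divergence, is at most $2hQ^{3h-1}p_+^2$. Sum over at most $w$ labels and apply Pinsker's inequality. For every $P$, the imitated list is within total variation distance $\zeta=\sqrt{2h}\,Q^{-5/16}$ of $\Gamma$.

*Step 3: the distinguisher.* Choose a uniform key $P_0$, two random honest labels $u_1,u_2$ for it, and two uniform labels $u_1',u_2'$. The maps $L$ of $u_1$ and $u_2$ have a common kernel of dimension at least $K-6h$. Let $\Phi$ embed $F^{K-6h}$ linearly into this kernel. For the unknown secret $s$, the key $P=P_0+\Phi s$ is uniform, and $u_1,u_2$ are independent random honest labels for it.

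Given a challenge pair $(a^*,z^*)$, choose $\lambda$ uniformly subject to $\lambda\circ\Phi=\langle a^*,\cdot\rangle$, and put $z=z^*+\lambda(P_0)$. Use such pairs in Step 2 to build $\Gamma$. Then compute
$$Y=\big(G(\Gamma,u_1)-G(\Gamma,u_1')\big)\big(G(\Gamma,u_2)-G(\Gamma,u_2')\big)$$
and accept with probability $(1+Y)/2$.

On true samples, $\mathbb EY\ge\mathbb E\Delta^2-2\zeta$. On uniform pairs, $\Gamma$ is independent of $P_0$ and the four labels, so $\mathbb EY\le7/Q$ by Step 1. If $\mathbb E\Delta^2>Q^{-1/4}$, the advantage exceeds $2/Q$. Implementing the random choices to finite precision loses less than $1/Q$. ∎

## 6 Lower Bound

**Objective.** We constrain only the observable behavior of a system.

**Definition 2.** *Consider sessions with at most $k$ count queries, $k$ records and $k$ columns, in which all budgets are 1. A system has* error factor $\alpha$ *if it is $(1/k)$-private and, for every static database and fixed query sequence, the following holds with probability at least $4/5$: every rejected query is overdrawn, and every answered query $t$ has error at most $\alpha/\varepsilon_t$. The system must respond to each query before it sees the next.*

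UniTraX with Laplace noise has error factor $O(\log k)$, so any obstacle is computational.

**Theorem 2 (Cost of discoverable bias).** *The following hold for all sufficiently large $k$.*

1. *Assume the exponential LWE hypothesis and fix $A$. Every system with error factor $(\log k)^A$ needs time $k^{\Omega(\log k/(\log\log k)^2)}$.*
2. *Assume the exponential Module-LWE hypothesis. There is $\gamma>0$ such that, for $\log k\le\alpha\le k^{\gamma/\log\log k}$, every system with error factor $\alpha$ needs time $k^{\gamma\log k/(\log\alpha\,\log\log k)}$.*

The rest of this section is the proof. Suppose a system has error factor $\alpha$ and running time $T$. We will choose $F$ and $h$ as in Sect. 5 so that also $\alpha\le Q^{1/40}$ and $Q^{10h}\le k$. Put
$$B=10h^2,\qquad W=\lceil Q^{3h-7/32}\rceil,\qquad p_-=Q^{-3h}.$$
Then $W\le w$ and $8\alpha B\le Q^{1/32}\le Wp_+$.

**The Graph.** The vertices are the points of $\mathbb F_w^3$, in a fixed order. Take all lines whose direction is $(1,j,j^2)$ for some $0\le j<W$. There are $Ww^2$ lines, and each vertex lies on $W$ of them.

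Make the following random choices independently.

- Each vertex $v$ receives $p_v\in[p_-,p_+]$, with $\ln(p_v/(1-p_v))$ uniform in its range.
- Each line $i$ receives a uniform key $P_i$.
- Each incidence $(i,v)$ is *active* with probability $p_v$. Let $I_{iv}$ indicate this. An active incidence receives a random honest label for $P_i$, and an inactive one receives a uniform label.

Two vertices are adjacent if they lie on a common line and their labels on that line are adjacent. Any three of our directions are linearly independent. Hence every triangle, and so every clique, lies on one line.

**The Session.** The queries are the boxes (1) of this graph, in order, each at cost $1/B$.

The database has one record for each line $i$. Take the active vertices of the line, and discard those whose label shares its value $x$ with another active label on the line. By Lemma 4 the rest form a clique. The record is its indicator vector. The numbers of queries, records and columns are at most $w^3+1\le k$.

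Let $f_v=1$ if query $v$ is rejected or its answer exceeds $\alpha B$, and let $f_v=0$ otherwise.

**Lemma 7.** $\ \mathbb E[f_v\mid p_v=p_+]-\mathbb E[f_v\mid p_v=p_-]\ge1/2$.

*Proof.* Fix all the values $p_u$ and all keys. Let $P'\ne P_i$. A random honest label for $P_i$ is also honest for $P'$ with probability at most $Q^{-h}$. To see this, decompose $P'-P_i$ by (2). If its $\varphi$ vanishes, then some $R_j$ is nonzero, and at most one value of $a_j$ makes $\psi$ vanish.

Each label on line $i$ is therefore honest for $P'$ with probability at most $2Q^{-3h}$, independently of the others. The probability that some line has $B$ labels that are honest for one key other than its own is at most
$$w^3Q^K(2wQ^{-3h})^B\le8Q^{9h+K-h^2}\le8/Q.$$
Exclude this event. If query $v$ is overdrawn, then $v$ lies in a clique with more than $B$ vertices. By Lemma 4, some label of $v$ is then honest for the key of its line.

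Suppose $p_v=p_-$. Except with probability $2WQ^{-3h}\le4Q^{-7/32}$, no label of $v$ is honest for the key of its line. The query then has count 0 and is not overdrawn. So $f_v=0$ unless the system fails.

Suppose $p_v=p_+$. Each of the $W$ lines through $v$ independently puts its record in $S_v$ with probability at least $p_+(1-wp_+/Q)\ge p_+/2$. By Chebyshev's inequality, the count exceeds $Q^{1/32}/4\ge2\alpha B$ except with probability $8Q^{-1/32}$. So $f_v=1$ unless the system fails.

The system fails with probability at most $1/5$ in each case. The other exceptional probabilities sum to less than $1/10$. ∎

**Some Record Is Traceable.** Define the score of line $i$ as
$$Z_i=\sum_{v\in i}f_v\,(I_{iv}-p_v).$$
Given all the indicators $I_{iv}$, the session is independent of the values $p_v$. Differentiating the law of the indicators at $v$ with respect to $\vartheta=\ln(p_v/(1-p_v))$ gives
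$$\frac{d}{d\vartheta}\,\mathbb E[f_v\mid\vartheta]=\mathbb E\Big[f_v\sum_{i\ni v}(I_{iv}-p_v)\,\Big|\,\vartheta\Big].$$
The range of $\vartheta$ has length at most $\ln Q$. Average over it, apply Lemma 7 and sum over $v$. This gives $\sum_i\mathbb EZ_i\ge w^3/(2\ln Q)$. Hence some line $i$ satisfies
$$\mathbb EZ_i\ge\frac{w}{2W\ln Q}\ge\frac{Q^{3/32}}{4\ln Q}.\tag{4}$$

**Removing That Record.** Run the same queries on the database without the record of line $i$. Let $f'_v$ and $Z'_i$ be the resulting bits and score. Given all the random choices of the construction, the positive part of the score is a function of the transcript bounded by $\sum_vI_{iv}$. Privacy therefore yields
$$\mathbb EZ_i\le e\,\mathbb E|Z'_i|+wp_+/k\le e\,\mathbb E|Z'_i|+1.\tag{5}$$

Fix the values $p_v$, the system's coins and all choices on the other lines. The database is now fixed. By (1), a box depends only on edges to earlier vertices. So for $v\in i$ we can write $f'_v=G_v(\Gamma_v,u_v)$, where $u_v$ is the label of $v$ on line $i$ and $\Gamma_v$ lists the earlier labels on that line. The circuit $G_v$ has size $\mathrm{poly}(T,k)$.

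Reveal $P_i$, and then reveal the indicators and labels of line $i$ in order. The conditional expectation of $f'_v(I_{iv}-p_v)$ given the past is $p_v(1-p_v)\Delta_v$, where $\Delta_v$ is the quantity of Lemma 6 for $G_v$. Subtracting these conditional expectations leaves a martingale of variance at most $\sum_{v\in i}p_v\le2Q^{1/8}$.

Suppose Lemma 6 never yields a distinguisher. Then $\mathbb E|\Delta_v|\le Q^{-1/8}$ for every $v$ and every choice of the fixed data, so
$$\mathbb E|Z'_i|\le\sqrt2\,Q^{1/16}+2.$$
With (5) this gives $\mathbb EZ_i\le5Q^{1/16}$, contradicting (4). Hence some circuit of size $\mathrm{poly}(T,k)$ distinguishes samples of rank $m=K-6h\ge h^2/4$ from uniform pairs with advantage $1/Q$.

**Choice of Parameters.** For item 2, take a prime $q\equiv2\pmod9$ between $(\log k)^{500}$ and twice this number. It exists for large $k$ by the prime number theorem for arithmetic progressions. Take the least admissible $\kappa$ with $q^\kappa\ge\alpha^{40}$, and put $h=\lfloor\log k/(10\log Q)\rfloor$. Then $\log Q=\Theta(\log\alpha)$ and
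$$m\kappa=\Theta\!\left(\frac{\log^2k}{\log\alpha\,\log\log k}\right).$$

If $\gamma$ is small enough, $h$ exceeds any desired constant multiple of $\log\log k$. Thus $h\ge25$, $Q\ge h^{500}$ and $(m\kappa)^3\le q\le(m\kappa)^{1001}$. Also $1/Q\ge2^{-\gamma_0m\kappa}$, where $\gamma_0$ is the constant of the hypothesis for $C=1001$. The hypothesis forces $\mathrm{poly}(T,k)>2^{\gamma_0m\kappa}$. This gives item 2 after decreasing $\gamma$ if necessary.

For item 1, replace the exponent 500 by $\max(500,40A)$ and enlarge $C$ accordingly. Then $\kappa=1$ and $m=\Theta((\log k/\log\log k)^2)$, and the same argument applies. This proves Theorem 2. ∎

The proof bounds cliques among all submitted queries. It therefore also covers systems that, instead of rejecting, charge the query and flag its answer as possibly biased.

**Corollary 1.** *For large $k$ and $\log^6k\le\alpha\le k$, error factor $\alpha$ is achievable in time $k^{O(\log k/\log\alpha)}$. Under the exponential Module-LWE hypothesis, this exponent is optimal up to a factor $O(\log\log k)$ whenever also $\alpha\le k^{\gamma/\log\log k}$. For polylogarithmic $\alpha$, the exponential LWE hypothesis suffices.*

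*Proof.* Apply Theorem 1 to Laplace counts with $n=k$, $\beta=1/10$, $\delta=1/(40k)$ and $\sigma=\alpha/(2\ln(10k))$. Then $b=O(\log^5k)\le\alpha/2$. Except with probability $1/10$, the noise in each answer $t$ is at most $\alpha/(2\varepsilon_t)$. Answered queries have $\varepsilon_t\le1$, so the error factor is $\alpha$. Theorem 2 gives the lower bounds. ∎

## 7 Related Work

ProPer [10] tracks consumption per record, and Feldman and Zrnic [13] extend individual accounting to Rényi DP. UniTraX [21] supplies our model and the rejection rule that we use as a benchmark. Cookie Monster [25] estimates the bias caused by exhausted budgets with side queries that themselves consume budget.

The closest work on the cost of accounting is by Smith et al. [24]. They prove that computing the maximum overlap of a workload is NP-hard, and they bound it through the query graph. That problem concerns the queries alone. Theorem 1 shows that access to the data avoids this NP-hardness, and Theorem 2 bounds how much it can help. Epasto, Lyu and Manurangsi [11] prove memory lower bounds for user-level private streaming algorithms.

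Our monitor adapts known ideas. Its updates are those of Winnow [20] and private multiplicative weights [15]. Charging only the records in exceptional tests is due to Kaplan, Mansour and Stemmer [18] and Cohen and Lyu [7]. PREM [14] obtains relative error for a fixed workload by repeatedly shrinking an active part of the domain. Nikolov, Tang and Ullman [22] reduce online factorization to a version with average cost per point. These last two mechanisms enumerate the domain, which is exponential in the number of columns. The new step in Theorem 1 is to replace that domain by signatures. Enumerating small subsets of a clique is a familiar source of quasi-polynomial algorithms [12]. Using privacy to protect internal randomness from an adaptive adversary follows Hassidim et al. [16].

Dwork et al. [8] connect the hardness of private query release to traitor tracing. Ullman [26] rules out efficient answers to $n^{2+o(1)}$ general counting queries, using queries that perform decryption. Ullman and Vadhan [27] prove hardness for conjunctions when the output must be a synthetic database. Theorem 2 uses only conjunctions and allows arbitrary numerical answers. It does not settle the complexity of privately releasing all marginals, because our instances have more columns than records.

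The score and the derivative identity in Sect. 6 come from fingerprinting attacks [6, 9]. The pairwise test on $\varphi$ comes from symmetric key distribution and verifiable secret sharing [5, 4]. The polynomial $\psi$ is the prover's message in the Aaronson–Wigderson protocol [1], which was brought to fine-grained complexity in [2]. Masking with a secret random linear combination is reminiscent of conditional disclosure [3], and the system of lines follows Wenger [28].

## 8 Conclusion and Future Work

Per-user budgets with a known bound on bias can be enforced for range queries in quasi-polynomial time, in any dimension, with approximate privacy and a constant factor more noise. A noise factor $(nk)^\eta$ brings the time down to polynomial. Under the exponential Module-LWE hypothesis, no design improves the exponent by more than a factor $O(\log\log k)$ in the range of Corollary 1.

Three questions remain. The first is to close that gap. The second is whether Theorem 1 holds with pure DP. The third is whether the lower bound survives when the number of columns is polylogarithmic in $k$.
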